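# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SCHEME WITH PSEUDOMONOTONE AND ρ-DEMIMETRIC MAPPINGS, WITH A CORRECTED RELAXATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the strong convergence theorem of Godwin, Mewomo, Araka, Okeke, and Ezeamama for an inertial projection and contraction scheme in Hilbert spaces. The printed theorem admits relaxation parameters $t_n=1-\rho$, and a planar example shows that it is false in this generality. We give a short, self-contained proof under the additional condition $(1-\rho-t_n)/\alpha_n\to\infty$, where $\alpha_n$ is the viscosity parameter. This includes the case $\limsup t_n<1-\rho$, on which the original argument tacitly relies. The same proof shows that, under the printed hypotheses alone, the conclusion holds if and only if the fixed point residual tends to zero. It needs no preliminary bound on the iterates and no two-case analysis.

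**Keywords.** ρ-demimetric mapping; Projection and contraction method; Pseudomonotone variational inequality; Viscosity approximation.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed, and convex, and let $A,T:H\to H$. We are concerned with the problem of

$$\text{finding a point of }\ \Omega:=VI(C,A)\cap Fix(T), \tag{1.1}$$

where $Fix(T)=\{q\in H:Tq=q\}$ and

$$VI(C,A)=\{q\in C:\langle Aq,x-q\rangle\ge0\ \ \forall x\in C\}.$$

The operator $A$ is *pseudomonotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. It is *sequentially weakly continuous on $C$* if $Au_n\rightharpoonup Au$ whenever $u_n\in C$ and $u_n\rightharpoonup u$. Following Takahashi [1], we call $T$ *ρ-demimetric*, where $\rho<1$, if $Fix(T)\neq\emptyset$ and every $q\in Fix(T)$ satisfies

$$\langle x-q,x-Tx\rangle\ge\frac{1-\rho}{2}\|x-Tx\|^2,\quad\forall x\in H. \tag{1.2}$$

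Finally, $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ together force $Tu=u$.

The projection and contraction method of He [2] and Sun [3] solves variational inequalities with one projection per step. Godwin et al. [4] combined it with an inertial term, a relaxed step for $T$, and the viscosity step of Moudafi [5]. Their main result, [4, Theorem 4.1], asserts strong convergence to a solution of (1.1). Their argument first bounds the iterates and then derives two recursions for the squared distance to the solution. It treats two cases by means of the lemmas of Maingé [6] and Xu [7]. Weak cluster points are identified by a perturbation argument of the kind used by Vuong [8].

The most economical analyses of such schemes known to us absorb the two cases into a lemma of Saejung and Yotkaew [9]; see, e.g., Tan and Qin [10]. They retain the boundedness proof, both recursions, and the perturbation argument. For an abstract viscosity theorem for sequences of quasinonexpansive mappings, we refer to Aoyama and Kohsaka [11].

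In this paper, we replace the boundedness proof and both recursions by one inequality, (4.6), for unsquared distances along one subsequence. We also replace the perturbation argument by the choice of a single test point. No convergence theorem or sequence lemma is quoted.

The statement of [4, Theorem 4.1] needs a correction, since **it is false as printed**. It only requires $0<h\le t_n\le1-\rho$. However, the passage from (4.14) to (4.15) in [4] cancels the factor $t_n(1-\rho-t_n)$ as though it were bounded away from zero. We prove the conclusion whenever $(1-\rho-t_n)/\alpha_n\to\infty$, which covers that situation, and we show that no fixed finite lower bound on this ratio suffices. We also prove that, under the printed hypotheses, the conclusion is equivalent to $\|z_n-Tz_n\|\to0$, in the notation of Algorithm 3.1 below. Our theorem therefore covers every instance in which the printed conclusion is true.

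Section 2 collects the elementary facts that we use, and Section 3 states the scheme and its hypotheses. The convergence proof occupies Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. PRELIMINARIES

Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle u-P_Du,x-P_Du\rangle\le0,\quad\forall u\in H,\ x\in D. \tag{2.1}$$

Besides these facts and the Banach contraction principle, we only need the following observation.

**Lemma 2.1.** *Let $a_n\ge0$ and $\alpha_n>0$, with $\sum_n\alpha_n=\infty$. If $a_n\not\to0$, then there exist $\sigma>0$ and indices $n_1<n_2<\cdots$ such that*

$$a_{n_k+1}>\max\{\sigma,\ a_{n_k}-\alpha_{n_k}/k\},\quad\forall k\ge1.$$

*Proof.* Take $0<\sigma<\limsup a_n$. It suffices to show that, for each $k$, infinitely many $n$ satisfy $a_{n+1}>\max\{\sigma,a_n-\alpha_n/k\}$. If this inequality fails for all $n\ge N$, then induction gives

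$$a_{n+1}\le\max\Big\{\sigma,\ a_N-\frac1k\sum_{j=N}^n\alpha_j\Big\},\quad\forall n\ge N.$$

The right-hand side equals $\sigma$ for large $n$, contrary to the choice of $\sigma$. □

The idea of examining indices at which the distance almost fails to decrease comes from [6, 9]; see also [12, Lemma 3.1]. In the form above, $\{a_n\}$ need not be bounded or satisfy a recursion, and the permitted decrease is $o(\alpha_n)$.

## 3. THE SCHEME AND ITS FEATURES

We work under the following hypotheses.

**Assumptions**

- $(S_1)$ $C$ is a nonempty closed convex set in the real Hilbert space $H$.
- $(S_2)$ $A:H\to H$ is $L_1$-Lipschitz for some $L_1>0$. On $C$, it is pseudomonotone and sequentially weakly continuous.
- $(S_3)$ $T:H\to H$ is ρ-demimetric, $I-T$ is demiclosed at zero, and $0<h\le t_n\le1-\rho$ for all $n$.
- $(S_4)$ $f:H\to H$ is $L$-Lipschitz with $0\le L<1$.
- $(S_5)$ $\Omega\ne\emptyset$.
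- $(S_6)$ $\alpha_n\in(0,1)$, $\gamma_n>0$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\gamma_n/\alpha_n\to0$.

**Algorithm 3.1** ([4]). **Initialization:** Fix $x_0,x_1\in H$, $\tau_1>0$, $\varepsilon>0$, $\mu\in(0,1)$, and $\beta\in(0,2)$. For $n=1,2,\dots$, perform the following steps.

**Step 1:** Pick $\theta_n\in\big[0,\frac{n-1}{n-1+\varepsilon}\big]$ with $\theta_n\|x_n-x_{n-1}\|\le\gamma_n$.

**Step 2:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$.

**Step 3:** Put $d_n=w_n-y_n-\tau_n(Aw_n-Ay_n)$ and $z_n=w_n-\beta\eta_nd_n$, where

$$\eta_n=\begin{cases}\langle w_n-y_n,d_n\rangle/\|d_n\|^2,&d_n\ne0,\\0,&d_n=0.\end{cases}$$

**Step 4:** Put $v_n=z_n-t_n(z_n-Tz_n)$ and $x_{n+1}=\alpha_nf(v_n)+(1-\alpha_n)v_n$. The next stepsize is

$$\tau_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\tau_n\Big\},&Aw_n\ne Ay_n,\\ \tau_n,&Aw_n=Ay_n.\end{cases}$$

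**Remark 3.1.** The hypotheses of [4] imply $(S_1)$–$(S_6)$. That paper also requires $L<\frac12$, uniform continuity of $T$, and pseudomonotonicity of $A$ on all of $H$. We use none of these three requirements.

**Remark 3.2.** The intended limit is well defined, for standard reasons. A point $q\in C$ belongs to $VI(C,A)$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in C$ (Minty's characterization; see [13]). Necessity follows from pseudomonotonicity. For sufficiency, replace $x$ by $q+s(x-q)$, divide by $s$, and let $s\downarrow0$. Likewise, $q\in Fix(T)$ if and only if (1.2) holds, as the choice $x=q$ shows.

All these conditions are closed and convex in $q$, so $\Omega$ is closed and convex. The contraction $P_\Omega f$ thus has a unique fixed point, denoted by $x^*$ from now on. By (2.1),

$$\langle f(x^*)-x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega. \tag{3.1}$$

**Remark 3.3.** Since $\min\{\tau_n,\mu/L_1\}\le\tau_{n+1}\le\tau_n$, the stepsizes converge to a positive limit. Moreover, $\tau_{n+1}\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$. Fix $\kappa\in(\mu,1)$. As $\tau_n/\tau_{n+1}\to1$, there is $n_0$ such that

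$$\|(w_n-y_n)-d_n\|=\tau_n\|Aw_n-Ay_n\|\le\kappa\|w_n-y_n\|,\quad\forall n\ge n_0. \tag{3.2}$$

Also, $w_n-\tau_nAw_n-y_n=d_n-\tau_nAy_n$, so (2.1) yields

$$\langle d_n,x-y_n\rangle\le\tau_n\langle Ay_n,x-y_n\rangle,\quad\forall x\in C. \tag{3.3}$$

## 4. MAIN RESULTS

Two lemmas precede the theorem. The first records the classical one-step estimates for projection and contraction methods and for demimetric mappings (cf. [1, 2, 3]). The bound $\eta_n\ge\frac12$ in its proof is also classical.

**Lemma 4.1.** *Under $(S_1)$–$(S_6)$, the iterates of Algorithm 3.1 satisfy, for all $n\ge n_0$,*

$$(1-\kappa)\|w_n-y_n\|\le\|d_n\|\le\frac2\beta\|w_n-z_n\|, \tag{4.1}$$

$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-\frac{2-\beta}{\beta}\|w_n-z_n\|^2, \tag{4.2}$$

$$\|v_n-x^*\|^2\le\|z_n-x^*\|^2-t_n(1-\rho-t_n)\|z_n-Tz_n\|^2. \tag{4.3}$$

*Proof.* The first inequality in (4.1) follows from (3.2) and the triangle inequality. Squaring (3.2) gives $\|d_n\|^2\le2\langle w_n-y_n,d_n\rangle$. Hence $\eta_n\ge\frac12$ unless $d_n=0$. This proves the second inequality and shows that $\eta_n\ge0$.

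Since $\langle Ax^*,y_n-x^*\rangle\ge0$, pseudomonotonicity gives $\langle Ay_n,y_n-x^*\rangle\ge0$. Thus $\langle d_n,y_n-x^*\rangle\ge0$ by (3.3), and

$$\langle w_n-z_n,w_n-x^*\rangle\ge\beta\eta_n\langle d_n,w_n-y_n\rangle=\beta\eta_n^2\|d_n\|^2=\frac1\beta\|w_n-z_n\|^2.$$

Expanding $\|(w_n-x^*)-(w_n-z_n)\|^2$ now gives (4.2). Expanding $\|(z_n-x^*)-t_n(z_n-Tz_n)\|^2$ and using (1.2) gives (4.3). □

The second lemma uses Minty's device of moving along a segment, but here one point of the segment is enough.

**Lemma 4.2.** *Assume $(S_1)$ and $(S_2)$. Let $\{y_n\}$ be any sequence in $C$ such that $y_n\rightharpoonup q$ and $\liminf_n\langle Ay_n,x-y_n\rangle\ge0$ for every $x\in C$. Then $q\in VI(C,A)$.*

*Proof.* We have $q\in C$. Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in C$. By continuity, there is $s\in(0,1)$ such that $u=q+s(x-q)\in C$ satisfies $\langle Au,x-q\rangle<0$. Then

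$$\langle Au,y_n-u\rangle\to-s\langle Au,x-q\rangle>0.$$

Pseudomonotonicity gives $\langle Ay_n,y_n-u\rangle\ge0$ for large $n$. Since $Ay_n\rightharpoonup Aq$, it follows that

$$\langle Ay_n,x-y_n\rangle\le\langle Ay_n,x-u\rangle\to(1-s)\langle Aq,x-q\rangle<0,$$

a contradiction. □

**Theorem 4.1.** *Assume $(S_1)$–$(S_6)$, and let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that at least one of the following conditions holds:*

*(a) $(1-\rho-t_n)/\alpha_n\to\infty$, as is the case when $\limsup t_n<1-\rho$;*

*(b) $\|z_n-Tz_n\|\to0$.*

*Then $\{x_n\}$ converges strongly to $x^*=P_\Omega(f(x^*))$. Conversely, under $(S_1)$–$(S_6)$ alone, $x_n\to x^*$ implies (b).*

*Proof.* Put $a_n=\|x_n-x^*\|$ and $g=f(x^*)-x^*$, and suppose that $a_n\not\to0$. Until we reach a contradiction, $n\ge n_0$ runs through the indices supplied by Lemma 2.1. All limits, bounds, and symbols $o$, $O$ refer to these indices. Since $\|w_n-x_n\|\le\gamma_n=o(\alpha_n)$, we have

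$$a_{n+1}>\sigma\quad\text{and}\quad\|w_n-x^*\|\le a_n+\gamma_n\le a_{n+1}+o(\alpha_n). \tag{4.4}$$

Take the inner product of

$$x_{n+1}-x^*=(1-\alpha_n)(v_n-x^*)+\alpha_n\big(f(v_n)-f(x^*)\big)+\alpha_ng$$

with the unit vector $e_n=(x_{n+1}-x^*)/a_{n+1}$. This gives

$$a_{n+1}\le\big(1-(1-L)\alpha_n\big)\|v_n-x^*\|+\alpha_n\langle g,e_n\rangle. \tag{4.5}$$

Combining (4.4) and (4.5) and dividing by $\alpha_n$, we obtain

$$\boxed{\ \frac{\|w_n-x^*\|-\|v_n-x^*\|}{\alpha_n}+(1-L)\|v_n-x^*\|\le\langle g,e_n\rangle+o(1).\ } \tag{4.6}$$

Both terms on the left are nonnegative, the first by (4.2) and (4.3). The right-hand side is at most $\|g\|+o(1)$, so both terms are bounded. Thus $v_n$ and $w_n$ are bounded, and

$$\frac{2-\beta}{\beta}\|w_n-z_n\|^2+h(1-\rho-t_n)\|z_n-Tz_n\|^2\le\|w_n-x^*\|^2-\|v_n-x^*\|^2=O(\alpha_n).$$

Hence $w_n-z_n\to0$, and either of (a) and (b) gives $z_n-Tz_n\to0$. By (4.1) and Step 4,

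$$d_n\to0,\quad w_n-y_n\to0,\quad v_n-z_n\to0,\quad x_{n+1}-v_n=\alpha_n(f(v_n)-v_n)\to0.$$

After passing to a further subsequence, $y_n$, $z_n$, and $x_{n+1}$ therefore have a common weak limit $q$. Demiclosedness gives $Tq=q$. For each $x\in C$, (3.3) and $\inf\tau_n>0$ give

$$\langle Ay_n,x-y_n\rangle\ge\tau_n^{-1}\langle d_n,x-y_n\rangle\to0,$$

so $q\in\Omega$ by Lemma 4.2. Using (3.1) and $a_{n+1}>\sigma$, we find that

$$\langle g,e_n\rangle\le\frac{\langle g,x_{n+1}-q\rangle}{a_{n+1}}\to0.$$

Now (4.6) forces $v_n\to x^*$. Hence $x_{n+1}\to x^*$, which contradicts $a_{n+1}>\sigma$. This proves that the whole sequence $\{x_n\}$ converges to $x^*$.

Conversely, if $x_n\to x^*$, then (1.2), the Cauchy–Schwarz inequality, and (4.2) give, for $n\ge n_0$,

$$\frac{1-\rho}{2}\|z_n-Tz_n\|\le\|z_n-x^*\|\le\|w_n-x^*\|\le a_n+\gamma_n\to0.\qquad\square$$

**Remark 4.1.** Condition (a) involves only the parameters and is the corrected form of [4, Theorem 4.1]. It even permits $t_n\to1-\rho$, for instance $t_n=1-\rho-\sqrt{\alpha_n}$ for large $n$. Condition (b) depends on the iterates. Its role is to describe exactly when the conclusion holds under the printed hypotheses.

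## 5. COUNTEREXAMPLES

In this section, we show that the printed hypotheses do not imply convergence. For earlier work on the limitations of Halpern-type iterations, see Suzuki [14] and Wang [15]. All computations below are exact.

Both examples use $H=C=\mathbb R^2$, $A=0$, $f\equiv(1,1)$, $\rho=0$, $\theta_n=0$, $\gamma_n=\alpha_n^2$, and $x_0=x_1=(1,0)$. Define

$$T(a,b)=\big(\varphi(b,a),\varphi(a,b)\big),\qquad\varphi(a,b)=\min\big\{|a|,\ 2\max\{|a|-|b|,0\}\big\}.$$

The mapping $T$ is Lipschitz. It is therefore uniformly continuous, and $I-T$ is demiclosed at zero because the dimension is finite. It also commutes with the interchange of coordinates.

If $|a|\ge|b|$, then $T(a,b)=(0,\varphi(a,b))$ with $0\le\varphi(a,b)\le|a|$. By symmetry, $Fix(T)=\{0\}$ and $\|Tx\|\le\|x\|$ for all $x$. Consequently,

$$2\langle x,x-Tx\rangle-\|x-Tx\|^2=\|x\|^2-\|Tx\|^2\ge0,$$

so $T$ is $0$-demimetric. All the requirements of [4] on $C$, $A$, $T$, and $f$ are met, with $\Omega=\{0\}$ and $x^*=0$.

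Since $z_n=y_n=w_n=x_n$, the scheme reduces to

$$x_{n+1}=\alpha_n(1,1)+(1-\alpha_n)\big((1-t_n)x_n+t_nTx_n\big). \tag{5.1}$$

We shall also use the identities

$$T(a,b)=(0,a)\quad\text{and}\quad T(b,a)=(a,0)\qquad\text{for }0\le b\le a/2. \tag{5.2}$$

**Example 5.1.** Take $t_n=1$, and let $\alpha_n=\frac1{n+1}$ as in the experiments of [4]. Every hypothesis of [4, Theorem 4.1] holds. By (5.1), (5.2), and induction, we have, for $n\ge2$,

$$x_n=\begin{cases}(1/n,\,1),&n\text{ even},\\(1,\,1/n),&n\text{ odd}.\end{cases}$$

This sequence diverges, and neither of its cluster points solves (1.1).

**Example 5.2.** Fix $K>1$, and take $\alpha_n=\frac1{n+2K^2}$ and $t_n=1-(K-1)\alpha_n$. Then $\frac12\le t_n<1$, every hypothesis of [4, Theorem 4.1] holds, and

$$(1-\rho-t_n)/\alpha_n=K-1.$$

Let $R=[\frac1K,1]\times[0,\frac1{2K}]$, so that $x_1\in R$. If $x_n=(a,b)\in R$, then (5.1) and (5.2) give $x_{n+1}=(b',a')$, where

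$$0\le b'=\alpha_n+(1-\alpha_n)(1-t_n)a\le K\alpha_n\le\frac1{2K}$$

and, since $(1-\alpha_n)t_n\ge1-K\alpha_n$,

$$1\ge a'=\alpha_n+(1-\alpha_n)\big((1-t_n)b+t_na\big)\ge\alpha_n+\frac{1-K\alpha_n}{K}=\frac1K.$$

Thus $(a',b')\in R$. By symmetry, the iterates alternate between $R$ and its mirror image. In particular, $\|x_n\|\ge1/K$ for all $n$, so $x_n\not\to x^*$.

**Remark 5.1.** Example 5.2 shows that the strict inequality $t_n<1-\rho$ does not repair the printed theorem. It also shows that condition (a) cannot be replaced by $(1-\rho-t_n)/\alpha_n\ge M$ for any fixed constant $M$.

## 6. CONCLUSION

We gave a short proof that, under $(S_1)$–$(S_6)$, the scheme of [4] converges strongly to $x^*=P_\Omega(f(x^*))$ whenever $(1-\rho-t_n)/\alpha_n\to\infty$. Along one subsequence, inequality (4.6) supplies boundedness, the vanishing of the residuals, and the final contradiction. Without an additional condition the printed theorem fails, and its conclusion holds precisely when $\|z_n-Tz_n\|\to0$.
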